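\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Counting Proof of the Non-Asymptotic Bound\\ for a UCB-based Top Two Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
TTUCB is a best arm identification algorithm which divides its samples between an optimistic \textit{leader} and a \textit{challenger}.
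Jourdan and Degenne bounded its expected sample complexity at every error level, on every Gaussian instance with a unique best arm.
Their proof compares the pull counts with an optimal allocation, and uses an induction over the arms to cope with small optimal weights.
We give a short, self-contained proof which needs neither step: we bound the number of pulls of each challenger by a multiple of its inverse squared gap, and we sum over the arms.
The resulting bound implies theirs, with the same constants and for all values of the parameters.
It also improves the dependency on the hardness $H$ from $(H\log H)^{\alpha}$, where $\alpha>1$, to $H \log H$.
\end{abstract}


\section{Introduction}
\label{sec:introduction}

In fixed-confidence best arm identification, a learner samples from several unknown distributions, called arms, until it can name the one with the largest mean with a probability of error at most $\delta$.
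Top Two algorithms do this with very little computation.
In each round they single out two arms, a leader and a challenger, and they give a fraction $\beta$ of the samples to the leader.

These algorithms have been much harder to analyze than to describe, and most of their guarantees concern the limit $\delta \to 0$.
The first bound valid for every $\delta$ is due to Jourdan and Degenne \citep{JD23}, who obtained it for their algorithm TTUCB.
We show that this bound follows from the kind of counting argument which gives the regret of UCB.

\subsection{Setting and related work}
\label{sec:setting}

There are $K \ge 2$ arms, and arm $i \in [K] := \{1,\dots,K\}$ produces independent samples with law $\mathcal N(\mu_i,1)$.
Throughout the paper, $\mu \in \R^K$ has a unique best arm, denoted by $\star$.
The other arms may have equal means.
For $k \ne \star$, let $\Delta_k := \mu_\star - \mu_k$, and set
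\[
  H_1 := \sum_{k \ne \star} \frac{2}{\Delta_k^2} \:, \qquad H := H_1 + \max_{k \ne \star} \frac{2}{\Delta_k^2} \: .
\]
For algorithms which give a fraction $\beta \in (0,1)$ of their samples to the best arm, the asymptotic benchmark is $T^\star_\beta \log(1/\delta)$ \citep{GK16,Russo16}, where
\begin{equation} \label{eq:characteristic_time}
  \frac{1}{T^\star_\beta} := \max_{w \,:\, w_\star = \beta} \: \min_{k \ne \star} \frac{\Delta_k^2}{2(1/\beta + 1/w_k)} \: .
\end{equation}
The maximum is over probability vectors on $[K]$.
We write $w^\star$ for a maximizer, whose entries are necessarily positive.

\paragraph{Related work}
Top Two sampling goes back to Russo \citep{Russo16}.
The transportation cost challenger comes from \citep{Shang20}, and \citep{JDBHK22} gives a general asymptotic analysis.
The non-asymptotic analysis of \citep{JD23} has since been followed by others.
The bound of \citep{JDK23} for $\epsilon$-best-arm identification keeps its ingredients, including the smallest optimal weight and the clipping of that weight, and \citep{PJKD25} adapts TTUCB to unimodal bandits.
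Nguyen and Dam \citep{ND26} recently obtained non-asymptotic bounds with leading constant $T^\star_\beta$ for another Top Two rule on Bernoulli arms.
Their lower-order constants are instance-dependent, and their results do not cover TTUCB.
We know of no proof of the theorem of \citep{JD23} other than the original argument.

\paragraph{The cost of comparing with an allocation}
That argument \citep[Appendix~D]{JD23} uses the pigeonhole principle to select a challenger which is over-sampled with respect to $w^\star$.
It then shows that the last appearance of this challenger is late enough, and that the counts at that time can be replaced by optimal weights up to factors $1+\epsilon$.
This requires three implicitly defined waiting times, each of which blows up when the weight of the selected arm is small.
To avoid the blow-up, the weights are clipped, three cases are distinguished, and unsuitable arms are removed one at a time by induction.

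\subsection{Contributions}

We prove the main theorem of \citep{JD23} without any of these steps.
Tracking implies that, when a challenger of $\star$ is pulled for the $M$-th time, its empirical gap has variance parameter at most $1/(\beta M)$.
The stopping rule then bounds $M$ by a multiple of $\Delta_k^{-2}$, for \emph{every} challenger $k$, however early its last pull and however small its optimal weight.
Summing over $k$ gives a bound in terms of $H_1$ (Theorem~\ref{thm:main}).
The time $T^\star_\beta$ enters only afterwards, through the one-line inequality $H_1 \le (1-\beta) T^\star_\beta$.
This recovers both the main theorem of \citep{JD23} and its version for general parameters (Theorem~\ref{thm:JD}).
It also shows that the exponent $\alpha$ in their bound can be removed (Corollary~\ref{cor:order}), as their experiments suggested.
The only external result we use is the Gaussian tail bound.

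The individual tools are not new.
The count of sub-optimal leaders is the UCB argument of \citep{Auer02}.
Giving each arm a budget is familiar from LUCB \citep{LUCB12}, and is used to count bad leaders in \citep[Lemma~4]{JDK23}.
From \citep{JD23} we keep the form of the concentration events, the comparison between the challenger and the stopping statistic, and the use of tracking at the last appearance of a challenger; that work builds in turn on \citep{DKM19,APT16}.
What is new is the observation that these tools give a budget for each challenger (Lemma~\ref{lem:challenger}), and that the sum of the budgets is already below the bound of \citep{JD23}.


\section{The TTUCB algorithm}
\label{sec:algorithm}

We recall the algorithm of \citep{JD23}, with parameters $\beta, \delta \in (0,1)$ and $s, \alpha > 1$.
Ties are broken arbitrarily.
The first $K$ rounds pull each arm once and have no leader.
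For $t > K$, let $N_{t,i}$ and $\mu_{t,i}$ be the number of pulls and the empirical mean of arm $i$ before round $t$, and let
\[
  Z_t(i,j) := \frac{\max\{\mu_{t,i} - \mu_{t,j}, 0\}}{\sqrt{1/N_{t,i} + 1/N_{t,j}}} \: .
\]

\paragraph{Stopping and recommendation rules}
Let $\hat\imath_t \in \argmax_i \mu_{t,i}$.
The algorithm stops and returns $\hat\imath_t$ at time
\begin{equation} \label{eq:stopping}
  \tau_\delta := \inf\Big\{ t > K \;\Big|\; \min_{j \ne \hat\imath_t} Z_t(\hat\imath_t, j) \ge \sqrt{2c(t-1,\delta)} \Big\} \: .
\end{equation}
The threshold, which comes from \citep{KK21}, is
$c(n,\delta) := 2\cC_G\big(\tfrac12 \log\tfrac{K-1}{\delta}\big) + 4\log\big(4 + \log\tfrac n2\big)$, where
\[
  \cC_G(x) := \min_{1/2 < \lambda < 1} \frac{x + 2\lambda - 2\lambda\log(4\lambda) + \log\zeta(2\lambda) - \frac12\log(1-\lambda)}{\lambda}
\]
and $\zeta$ is the Riemann zeta function.
Its exact form matters for the probability of error, but not for our proofs.
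We only use that, for $n \ge 2$, it is non-negative, non-decreasing in $n$, and $\cO(\log(K/\delta) + \log n)$.

\paragraph{Sampling rule}
Let $g(t) := 2\alpha(1+s)\log t$.
In round $t$, with $K < t < \tau_\delta$, the leader and the challenger are
\[
  B_t \in \argmax_{i \in [K]} \Big\{ \mu_{t,i} + \sqrt{g(t)/N_{t,i}} \Big\} \qquad \text{and} \qquad C_t \in \argmin_{j \ne B_t} Z_t(B_t, j) \: .
\]
Let $L_{t,i}$ count the rounds before $t$ which were led by $i$, and let $N^i_{t,j}$ count those among them in which $j$ was pulled.
When $B_t = i$, the algorithm pulls $i$ if $N^i_{t,i} \le \beta L_{t+1,i}$, and pulls $C_t$ otherwise.
This rule is called tracking.

\begin{lemma} \label{lem:tracking}
For all $i \in [K]$ and $K < t \le \tau_\delta$,
\[
  N^i_{t,i} \ge \beta L_{t,i} \qquad \text{and} \qquad (1-\beta)L_{t,i} - 1 \le \sum_{j \ne i} N^i_{t,j} \le (1-\beta) L_{t,i} \: .
\]
\end{lemma}
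\begin{proof}
The claim is that $D := N^i_{t,i} - \beta L_{t,i}$ lies in $[0,1]$.
It starts at $0$ and changes only in rounds led by $i$, where it becomes $D + 1 - \beta$ if $D \le \beta$, and $D - \beta$ otherwise.
Both moves keep it in $[0,1]$.
\end{proof}

\subsection{Sample complexity upper bound}
\label{sec:bounds}

Theorem~\ref{thm:main} is the bound given by the counting argument.

\begin{theorem} \label{thm:main}
Let $b(n) := \big(\sqrt{c(n-1,\delta)} + \sqrt{(2+s)\log n}\big)^2$, and let $T(\delta)$ be the largest integer $n > K$ such that
\begin{equation} \label{eq:count}
  n \le \frac{H_1 b(n)}{\beta(1-\beta)} + R(n) \:, \qquad \text{where} \quad R(n) := n^{1/\alpha} + \frac{2H_1 g(n)}{\beta} + K + \frac{1}{1-\beta} \: .
\end{equation}
Then TTUCB satisfies $\bE_\mu[\tau_\delta] \le T(\delta) + (2K-1)\zeta(s) + 1$.
\end{theorem}

The time $T(\delta)$ is well defined, since \eqref{eq:count} holds at $n = K+1$ and its right-hand side is $o(n)$.

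\paragraph{The bound of Jourdan and Degenne}
Their statement needs more notation.
Let $\overline W_{-1}$ be the inverse of the increasing bijection $y \mapsto y - \log y$ of $[1,\infty)$.
For $x > 0$, let
\[
  h_1(x) := x\, \overline W_{-1}\Big( \log x + \frac{2 + K/\beta}{x} \Big) \: ,
\]
which is well defined because $\log x + 1/x \ge 1$.
For $w_0 \in [0, 1/(K-1)]$, with the convention $0^0=1$, let
\[
  d := \big|\{ k \ne \star \mid w^\star_k < (1-\beta) w_0 \}\big| \:, \qquad
  a := (1-w_0)^{d} \max\Big\{ \min_{k \ne \star} w^\star_k, \: (1-\beta) w_0 \Big\} \: .
\]

\begin{theorem}[{\citep[Theorems~2.4 and~D.4]{JD23}}] \label{thm:JD}
Let $x \ge 4\alpha^2(1+s)H/\beta$ and $\kappa \ge \alpha(2+s)$.
For all $\epsilon \in (0,1]$ and $w_0 \in [0,1/(K-1)]$, TTUCB satisfies
\[
  \bE_\mu[\tau_\delta] \le \max\Big\{ T_0, \: h_1(x)^\alpha, \: C_0^{\alpha/(\alpha-1)}, \: (\beta\epsilon)^{-\alpha} \Big\} + (2K-1)\zeta(s) + 1 \: ,
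\]
where $C_0 := 2/(\epsilon a) + 1$ and
\[
  T_0 := \sup\bigg\{ n > K \;\bigg|\; n - 1 \le \frac{(1+\epsilon)^2\, T^\star_\beta}{\beta(1-w_0)^{d}} \Big(\sqrt{c(n-1,\delta)} + \sqrt{\kappa \log n}\Big)^2 \bigg\} \: .
\]
\end{theorem}

The smallest admissible $x$ and $\kappa$ give Theorem~D.4 of \citep{JD23}.
For $\beta = 1/2$ and $s = \alpha = 1.2$, the conditions read $x \ge 25.344H$ and $\kappa \ge 3.84$, so we may take $x = 26H$ and $\kappa = 4$.
Since $\zeta(s) \le s/(s-1) = 6$, we obtain
\[
  \bE_\mu[\tau_\delta] \le \inf_{w_0 \in [0,1/(K-1)]} \max\big\{ T_0, \: h_1(26H)^{1.2}, \: C_0^{6}, \: (2/\epsilon)^{1.2} \big\} + 12K \: ,
\]
which is their main result, Theorem~2.4.

\paragraph{Comparison of the two upper bounds}
Theorem~\ref{thm:main} has no parameter $\epsilon$ or $w_0$ to tune, and does not involve $w^\star$.
It is also of smaller order on hard instances, where the term $h_1(x)^\alpha$ grows like $(H\log H)^\alpha$.

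\begin{corollary} \label{cor:order}
TTUCB satisfies $\bE_\mu[\tau_\delta] = \cO\big( K + H_1 \log( K(1+H_1)/\delta ) \big)$, with an implied constant depending only on $\beta$, $s$ and $\alpha$.
\end{corollary}

When the gaps are bounded by $1$, this is the order $H\log(H/\delta)$ known for LUCB \citep{LUCB12}.


\section{Non-asymptotic analysis}
\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

Draw in advance an infinite sequence of samples for each arm, and let $Y_{i,p}$ be the average of the first $p$ samples of arm $i$, minus $\mu_i$.
Thus $\mu_{t,i} = \mu_i + Y_{i,N_{t,i}}$.
For $n > K$, let $\cE_n$ be the event that, for all $k \ne \star$ and $p,q \in [n]$,
\begin{gather}
  -Y_{\star,p} \le \sqrt{2(1+s)(\log n)/p} \:, \qquad Y_{k,q} \le \sqrt{2(1+s)(\log n)/q} \:, \label{eq:arm} \\
  Y_{k,q} - Y_{\star,p} \le \sqrt{2(2+s)(\log n)(1/p + 1/q)} \: . \label{eq:pair}
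\end{gather}
A centered Gaussian variable with variance $v$ exceeds $\sqrt{2vu}$ with probability at most $e^{-u}$.
A union bound therefore gives
\[
  \bP_\mu(\cE_n^{\complement}) \le Kn \cdot n^{-1-s} + (K-1)n^2 \cdot n^{-2-s} = (2K-1)n^{-s} \: .
\]

We count separately the rounds led by the best arm and those led by another arm.

\begin{lemma} \label{lem:challenger}
On $\cE_n \cap \{\tau_\delta > n\}$, we have $(1-\beta) L_{n+1,\star} \le 1 + H_1 b(n)/\beta$.
\end{lemma}

\begin{lemma} \label{lem:leader}
On $\cE_n \cap \{\tau_\delta > n\}$, we have $\sum_{k \ne \star} L_{n+1,k} \le n^{1/\alpha} + 2H_1 g(n)/\beta$.
\end{lemma}

The theorem follows at once.
On $\cE_n \cap \{\tau_\delta > n\}$ we have $n = K + \sum_{i} L_{n+1,i}$, so the two lemmas give \eqref{eq:count}.
This event is therefore empty for $n > T(\delta)$, and
\[
  \bE_\mu[\tau_\delta] = \sum_{n \ge 0} \bP_\mu(\tau_\delta > n) \le T(\delta) + 1 + \sum_{n > T(\delta)} \bP_\mu(\cE_n^\complement) \le T(\delta) + 1 + (2K-1)\zeta(s) \: .
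\]

\begin{proof}[Proof of Lemma~\ref{lem:challenger}]
Fix $k \ne \star$ with $M := N^\star_{n+1,k} \ge 1$, and let $t \le n$ be the round in which $k$ is pulled as the challenger of $\star$ for the $M$-th time.
Because of the initial pulls, $N_{t,j} \ge N^\star_{t,j} + 1 \ge N^\star_{t+1,j}$ for every arm $j$.
Hence $N_{t,k} \ge M$ and, by Lemma~\ref{lem:tracking}, $N_{t,\star} \ge \beta L_{t+1,\star} \ge \beta M/(1-\beta)$.
It follows that
\begin{equation} \label{eq:variance}
  v := \frac{1}{N_{t,\star}} + \frac{1}{N_{t,k}} \le \frac{1-\beta}{\beta M} + \frac1M = \frac{1}{\beta M} \: .
\end{equation}
Since $k$ is the challenger, $Z_t(\star,k) = \min_{j \ne \star} Z_t(\star,j)$.
This minimum is the statistic in \eqref{eq:stopping} if $\hat\imath_t = \star$, and it is zero otherwise (take $j = \hat\imath_t$).
As $t \le n < \tau_\delta$, in both cases $Z_t(\star,k) \le \sqrt{2c(n-1,\delta)}$.
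Together with \eqref{eq:pair}, this gives
\[
  \Delta_k \le \mu_{t,\star} - \mu_{t,k} + \sqrt{2v(2+s)\log n} \le \sqrt{2v\,b(n)} \: .
\]
By \eqref{eq:variance}, $M \le 2b(n)/(\beta\Delta_k^2)$, which is also true when $M = 0$.
Summing over $k$ and using Lemma~\ref{lem:tracking},
\[
  (1-\beta)L_{n+1,\star} - 1 \le \sum_{k \ne \star} N^\star_{n+1,k} \le H_1 b(n)/\beta \: . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leader}]
Let $t \in [n^{1/\alpha}, n]$ be a round led by $k \ne \star$.
Since $2(1+s)\log n \le g(t) \le g(n)$, the definition of the leader and \eqref{eq:arm} give
\[
  \mu_\star \le \mu_{t,\star} + \sqrt{g(t)/N_{t,\star}} \le \mu_{t,k} + \sqrt{g(t)/N_{t,k}} \le \mu_k + 2\sqrt{g(n)/N_{t,k}} \: .
\]
Using Lemma~\ref{lem:tracking} and the initial pull of $k$, we get $\beta L_{t+1,k} \le N^k_{t+1,k} \le N_{t,k} \le 4g(n)/\Delta_k^2$.
The counter $L_{t+1,k}$ takes a different positive integer value in each such round, so $k$ leads at most $4g(n)/(\beta\Delta_k^2)$ rounds of $[n^{1/\alpha}, n]$.
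It remains to sum over $k$ and to add the rounds before $n^{1/\alpha}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:JD} and Corollary~\ref{cor:order}}
\label{sec:proof_JD}

The analysis of the algorithm is complete.
Both remaining statements are obtained by loosening the numerical inequality \eqref{eq:count} at $n = T(\delta)$.

\begin{proof}[Proof of Theorem~\ref{thm:JD}]
By \eqref{eq:characteristic_time}, $1/T^\star_\beta \le w^\star_k \Delta_k^2/2$, that is $2/\Delta_k^2 \le w^\star_k T^\star_\beta$, for all $k \ne \star$.
Summing over $k$,
\begin{equation} \label{eq:H_vs_T}
  H_1 \le (1-\beta) T^\star_\beta \: .
\end{equation}
Let $n := T(\delta)$, $m := n^{1/\alpha} \ge 1$ and $r := 1/(1-\beta) \ge 1$.
By Theorem~\ref{thm:main}, it is enough to show that $n \le T_0$ under the two assumptions $n > h_1(x)^\alpha$ and $n > C_0^{\alpha/(\alpha-1)}$.

The first assumption says $m > h_1(x)$.
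By the definition of $\overline W_{-1}$ and the identity $g(n) = 2\alpha^2(1+s)\log m$, it gives
\[
  m \ge x\log m + 2 + K/\beta \ge 2H_1 g(n)/\beta + K + 1 \: .
\]
Hence $R(n) \le 2m - 1 + r \le (1+r)m$.
The second assumption says $n/m > C_0$.
Since $a \le 1-\beta$, it gives
\[
  \frac nm \ge 1 + \frac{2r}{\epsilon} = (1+r)\Big(\frac1\epsilon + \frac12\Big) + (r-1)\Big(\frac1\epsilon - \frac12\Big) \ge (1+r)\,\frac{2+\epsilon}{2\epsilon} \: .
\]
Therefore $R(n) \le 2\epsilon n/(2+\epsilon)$.
Substituting this and \eqref{eq:H_vs_T} into \eqref{eq:count}, we obtain
\[
  n \le \frac{2+\epsilon}{2-\epsilon} \cdot \frac{T^\star_\beta\, b(n)}{\beta} \le (1+\epsilon)^2\, \frac{T^\star_\beta\, b(n)}{\beta} \: ,
\]
because $(1+\epsilon)^2(2-\epsilon) - (2+\epsilon) = 2\epsilon - \epsilon^3 \ge 0$.
As $2+s \le \kappa$ and $(1-w_0)^d \le 1$, the integer $n$ belongs to the set which defines $T_0$.
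\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Let $n := T(\delta)$.
Either $n \le 2^{\alpha/(\alpha-1)}$ or $n^{1/\alpha} \le n/2$.
In the second case, \eqref{eq:count} gives $n \le A + D\log n$ with positive $A = \cO(K + H_1\log(K/\delta))$ and $D = \cO(H_1)$.
Since $D \log n \le n/2 + D\log(2D)$, we get $n \le 2A + 2D\log(1+2D)$.
Theorem~\ref{thm:main} concludes.
\end{proof}

\subsection{Other distributions and other leaders}

The law of the samples was used only through the tail bound for $\cE_n$.
All the bounds above therefore hold for $1$-sub-Gaussian arms, with $T^\star_\beta$ still defined by \eqref{eq:characteristic_time}.

The proof of Lemma~\ref{lem:challenger} does not depend on how the leader is chosen.
Consider, as in \citep[Section~3.3]{JD23}, any leader for which $\sum_{k \ne \star} L_{n+1,k} \le h(n)$ on $\tilde\cE_n \cap \{\tau_\delta > n\}$, for some events $\tilde \cE_n$ and a non-negative function $h(n) = o(n)$.
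Theorem~\ref{thm:main} then holds with $R(n) = h(n) + K + 1/(1-\beta)$, after adding $\sum_n \bP_\mu(\tilde\cE_n^\complement)$ to the bound.


\section{Conclusion}

The non-asymptotic guarantee of TTUCB rests on two counts for each sub-optimal arm: how often it leads, and how often it is pulled as a challenger of the best arm.
They give the theorem of Jourdan and Degenne in full, together with a better dependency on the hardness of the instance.

The coefficient $H_1/(\beta(1-\beta))$ in \eqref{eq:count} never exceeds their coefficient $T^\star_\beta/\beta$, and it equals $T^\star_\beta$ when $K = 2$.
For more arms, our count does not reach $T^\star_\beta$.
In particular, it does not replace the separate asymptotic analysis in \citep[Theorem~2.3]{JD23}, which attains that constant as $\delta \to 0$ when all the means are distinct.


\end{document}
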